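\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A strengthening of the generalized Kung bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
Let $C$ be a non-degenerate linear $[n,k]$ code over a finite field, let $k<i\le n$, and let $\gamma_i$ be the least number of codewords whose supports together cover at least $i$ coordinates. Put $r=n+1-i$, and let $d$ be the $r$-th generalized Hamming weight of the dual code. Johnsen, Shiromoto and Verdure proved that $\gamma_i\le r+1+(k+1-d)$. We show that the term $k+1-d$ may be divided by any positive integer $t<d/(r+1)$, and also that $\gamma_i\le(\sqrt r+2)^2k/d$. For $i=n$ the first bound is attained by the duals of the Hamming codes, the perfect Golay codes and the binary repetition codes of odd length. The second is optimal up to a factor $1+o(1)$, over every finite field, as $r$ and $k/d$ tend to infinity.
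\end{abstract}

\section{Introduction and main result}

Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$, with coordinate set $E=\{1,\ldots,n\}$. We ask how many codewords are needed to cover a prescribed number of coordinates.

\begin{definition}
For $1\le i\le n$, we write $\gamma_i$ for the least $m$ such that some ${\bm x}_1,\ldots,{\bm x}_m\in C$ satisfy $|\mathrm{supp}({\bm x}_1)\cup\cdots\cup\mathrm{supp}({\bm x}_m)|\ge i$.
\end{definition}

Equivalently, $\gamma_i$ is the least $m$ for which $C\otimes_{\Fq}\mathbb{F}_{q^m}$ has a word of weight at least $i$ (see~\cite{JSV}). The number $\gamma_n$ is the critical exponent of Crapo and Rota~\cite{CR}.

For $1\le r\le n-k$, let $d_r^\perp$ be the smallest support size of an $r$-dimensional subcode of $C^\perp$, that is, its $r$-th generalized Hamming weight~\cite{W}. Let $s_r^\perp=k+r-d_r^\perp\ge0$ be the corresponding Singleton defect, and put $d^\perp=d_1^\perp$. Kung~\cite{K} proved that $\gamma_n\le k-d^\perp+3=s_1^\perp+2$. Johnsen, Shiromoto and Verdure extended this to the other indices:

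\begin{theorem}[\cite{JSV}]\label{old}
Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$, let $k<i\le n$, and put $r=n+1-i$. Then $\gamma_i\le s_r^\perp+2$.
\end{theorem}

Britz and Shiromoto~\cite[Conjecture 11]{BS} proposed the bound $\gamma_n\le s_1^\perp+1$ for all codes with $d^\perp\ge3$ other than the simplex codes and the binary even-weight codes of odd length. Their Corollary 21 establishes it for odd $q$, for $q=2$, and for $d^\perp\le4$. Theorem~\ref{old} has been carried over to almost affine codes~\cite{JV}, and Kung's bound to additive codes~\cite{A}. For linear codes, all these bounds equal the Singleton defect plus a constant. Our main result lowers them by a factor that grows with $d_r^\perp/r$.

\begin{theorem}[Main result]\label{main}
Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$, let $k<i\le n$, and put $r=n+1-i$.
\begin{enumerate}
\item[\rm(a)] For every positive integer $t$ with $(r+1)t<d_r^\perp$,
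\[\gamma_i\le r+1+\left\lfloor\frac{s_r^\perp-r+1}{t}\right\rfloor\le\frac kt .\]
\item[\rm(b)] With no further assumption,
\[\gamma_i\le\frac{(\sqrt r+2)^2}{d_r^\perp}\,k .\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $t=1$ the first bound in (a) is that of Theorem~\ref{old}. With the largest admissible $t$ it is strictly smaller whenever $2r+3\le d_r^\perp\le k$. Part (b) also reaches the range where $d_r^\perp/r$ lies between $1$ and $2$, provided that $r$ and $k/d_r^\perp$ are large. By Corollary~\ref{asymptotic} below, it has the best possible leading term when $r$ and $k/d_r^\perp$ tend to infinity. When $d_r^\perp>k$, Theorem~\ref{main} does not improve on Theorem~\ref{old}. Proposition~\ref{small} gives a separate bound for codes with small defect.
\end{remark}

\begin{corollary}\label{kung}
Let $C$ be an $[n,k]$ code over $\Fq$ with $n>k$ and $d^\perp\ge3$, and put $t=\lfloor(d^\perp-1)/2\rfloor$. Then
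\[\gamma_n\le2+\left\lfloor\frac{k+1-d^\perp}{t}\right\rfloor\le\frac kt .\]
\end{corollary}

\begin{proof}
The code is non-degenerate, since $d^\perp>1$. Take $r=1$ in Theorem~\ref{main}(a).
\end{proof}

If $d^\perp\ge5$ and $C$ is not MDS, this bound is at most the value $s_1^\perp+1$ of~\cite{BS}, and it is strictly smaller once $s_1^\perp\ge3$. If $d^\perp\le4$ or $C$ is MDS, it coincides with Kung's bound.

\begin{remark}
Averaging gives $\gamma_i\le\log_qn+1$, so every upper bound on the length $n$ bounds $\gamma_i$. For $r=1$, the Hamming bound for $C^\perp$ yields the leading term $k/t$ in this way, with an additive error that Corollary~\ref{kung} removes. For larger $r$, the closest results known to us are those of Sudakov and Tomon on subspace evasive sets~\cite[Theorems 1.1 and 1.2]{ST}. For $d_r^\perp>3r$, the proof of their Theorem 1.2 yields the leading term $k/\lfloor(d_r^\perp-r-1)/(2r)\rfloor$, and they note a gap of a factor $2$ between their exponent and the random construction. Proposition~\ref{length} below closes this gap as $r\to\infty$.
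\end{remark}

\section{Proof of the strengthened bounds}

Fix a generator matrix $G$ of a code $C$. For a set $X$ of coordinates, let $\rho(X)$ be the rank of the corresponding columns, and let $\eta(X)=|X|-\rho(X)$ be its nullity. This is the dimension of the space of words of $C^\perp$ supported in $X$, so
\[d_r^\perp=\min\{|X|:\eta(X)\ge r\}.\]
We use this formula for all linear codes, degenerate or not, with $\min\emptyset=\infty$. In the code $C/J$ obtained by shortening at $J$, a set $X\subseteq E\setminus J$ has nullity $\eta(X\cup J)-\eta(J)$.

A \emph{common zero} of some words is a coordinate at which they all vanish. Thus $\gamma_{n+1-r}\le m$ if and only if some $m$ codewords have fewer than $r$ common zeros. The entries of a codeword can be prescribed freely on a maximal independent subset of $X$, so
\begin{equation}\label{finish}
\text{some codeword has at most $\eta(X)$ zeros in $X$.}
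\end{equation}

To prove (a), we show that a counterexample would be too long to satisfy a packing inequality. The first lemma supplies the lower bound on the length. Its case $z=1$ is due to Benjamini, Gurel-Gurevich and Peled~\cite[Theorem 27]{BGP}. The proof uses a square of a low-degree polynomial, in the spirit of Tiet\"av\"ainen's bound on the covering radius~\cite{T}.

\begin{lemma}\label{step}
Let $w,z$ be positive integers, let $B$ be a linear code of length $N$ over $\Fq$ with dual distance greater than $w$, and let ${\bm y}\in\Fq^N$. If every word of ${\bm y}+B$ has at least $z$ zeros, then
\[N-1\ge q\left(z-1+\frac w2\right).\]
\end{lemma}

\begin{proof}
Suppose first that $w=2\tau-1$. We prove that $N\ge q(z+\tau-1)$, which suffices because $q/2\ge1$.

Choose ${\bm x}\in{\bm y}+B$ uniformly at random, and let $\xi_l$ be the indicator of the event $x_l=0$. Each $\xi_l$ has mean $1/q$, and any $w$ or fewer of them are independent. Put $\chi_l=(1-q\xi_l)/(q-1)$, so that $\Ex\chi_l=0$ and $\Ex\chi_l^2=1/(q-1)$. Set
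\[\chi_S=\prod_{l\in S}\chi_l,\qquad\psi=\sum_{|S|<\tau}(\tau-|S|)\chi_S .\]
The variable $(\xi_1+\cdots+\xi_N-z)\psi^2$ is non-negative. It is a polynomial of degree at most $w$ in the $\xi_l$, so its mean may be computed as if all the $\xi_l$ were independent.

Write $b_j=\binom Nj(q-1)^{-j}$ and $a_j=(N-j)b_j$ for $j\ge0$, and $a_{-1}=0$. When $\xi_l=1$ we have $\chi_l=-1$, and $\psi$ reduces to the sum of the $\chi_S$ with $l\notin S$ and $|S|<\tau$. By orthogonality of the $\chi_S$,
\[\Ex\psi^2=\sum_{j=0}^{\tau-1}(\tau-j)^2b_j,\qquad
\sum_{l=1}^N\Ex(\xi_l\psi^2)=\frac Nq\sum_{j=0}^{\tau-1}\binom{N-1}{j}(q-1)^{-j}=\frac1q\sum_{j=0}^{\tau-1}a_j .\]
Since $a_{j-1}=(q-1)jb_j$, we have
\[\sum_{j=0}^{\tau-1}a_j=\sum_{j=0}^{\tau-1}(\tau-j)(a_j-a_{j-1})=\sum_{j=0}^{\tau-1}(\tau-j)(N-qj)b_j .\]
Consequently
\[0\le\sum_{j=0}^{\tau-1}(\tau-j)\,b_j\left(\frac Nq-j-z(\tau-j)\right).\]
In every term, $j+z(\tau-j)=\tau+(z-1)(\tau-j)\ge z+\tau-1$. As $b_0=1$ and all $b_j\ge0$, it follows that $N/q\ge z+\tau-1$.

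Now let $w=2\tau$. Take the words of ${\bm y}+B$ with last entry $1$, and delete that entry. They form a coset of a code of length $N-1$ with dual distance greater than $2\tau-1$, and each has at least $z$ zeros. Hence $N-1\ge q(z+\tau-1)$.
\end{proof}

Next comes the packing inequality. Generalized weights were used to bound the rank of a decoding list in~\cite{GGR}. Under the hypotheses below, the size of the list is in fact linear in its rank.

\begin{lemma}\label{packing}
Let $r,t$ be positive integers, and let $B$ be an $[N,K]$ code over $\Fq$ with $d_l^\perp>lt$ for $1\le l<r$ and $d_r^\perp>(r+1)t$. Then
\[\binom Nt(q-1)^t\le\frac r2\,q^{K+1}.\]
\end{lemma}

\begin{proof}
Let $F$ be the set of vectors of weight $t$ in one of the $q^K$ cosets of $B^\perp$. It is enough to show that $|F|\le qr/2$.

The differences of $r+1$ affinely independent members of $F$ would span an $r$-dimensional subcode of $B^\perp$ with support size at most $(r+1)t$. So every affinely independent subset of $F$ has at most $r$ members. Let $A$ be a maximal one.

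A minimal affinely dependent subset of $F$ therefore has $l+2$ members for some $1\le l<r$. They satisfy a linear relation in which all coefficients are non-zero. Hence each coordinate in the union of their supports lies in at least two of these supports. Their differences span an $l$-dimensional subcode of $B^\perp$, so
\[lt<d_l^\perp\le(l+2)t/2 .\]
Thus $l=1$: every minimal affinely dependent subset of $F$ consists of three collinear points.

It follows that each member of $F\setminus A$ lies on the line through some pair of members of $A$. Call a pair in $A$ \emph{rich} if its line contains a third member of $F$. Suppose that $\{{\bm a},{\bm b}\}$ and $\{{\bm a},{\bm c}\}$ are distinct rich pairs, with third points ${\bm b}'$ and ${\bm c}'$. Then ${\bm b},{\bm b}',{\bm c},{\bm c}'$ are coplanar and no three of them are collinear, which we have just excluded. So the rich pairs are disjoint. Each accounts for at most $q-2$ members of $F\setminus A$, and
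\[|F|\le|A|+(q-2)\frac{|A|}2\le\frac{qr}2 .\qedhere\]
\end{proof}

\begin{lemma}\label{factorial}
For every integer $t\ge2$, we have $t!<\left(\frac{3t+4}7\right)^t$.
\end{lemma}

\begin{proof}
For $t=2$ this says $2<100/49$. For the step from $t$ to $t+1$ it suffices that
\[\frac{3t+7}{3t+3}\left(\frac{3t+7}{3t+4}\right)^t\ge\frac73 .\]
We have $\ln(a/b)\ge2(a-b)/(a+b)$ for $a\ge b>0$. So the logarithm of the left side is at least
\[\frac8{6t+10}+\frac{6t}{6t+11}\ge\frac{6t+8}{6t+11}\ge\frac{20}{23}>\ln\frac73 .\qedhere\]
\end{proof}

We combine the three lemmas in a form that is stable under puncturing and can be applied to shortened codes.

\begin{proposition}\label{coset}
Let $t\ge2$, $r\ge1$ and $m\ge r+1$ be integers. Let $B$ be a possibly degenerate $[N,K]$ code over $\Fq$ with $d_r^\perp>(r+1)t$ and $K<(m+1)t$. Then for every ${\bm y}\in\Fq^N$ there are words ${\bm x}_1\in{\bm y}+B$ and ${\bm x}_2,\ldots,{\bm x}_m\in B$ with fewer than $r$ common zeros.
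\end{proposition}

\begin{proof}
We use induction on $r$. Suppose first that $d_l^\perp\le lt$ for some $1\le l<r$. Take $Y$ with $|Y|\le lt$ and $\eta(Y)\ge l$. Let $Y'$ consist of $l$ elements of $Y$ outside some maximal independent subset of $Y$. If $X$ is disjoint from $Y'$ and $\eta(X)\ge r-l$, then
\[\eta(X\cup Y)=\eta\bigl(X\cup(Y\setminus Y')\bigr)+l\ge r,\]
and so $|X|>(r-l+1)t$. Thus the code obtained by deleting the coordinates in $Y'$ satisfies the hypotheses with $r-l$ in place of $r$. By induction there are words with fewer than $r-l$ common zeros outside $Y'$, and hence with fewer than $r$ in all.

We may now assume that $d_l^\perp>lt$ for $1\le l<r$, which is automatic for $r=1$. Then $B$ has dual distance greater than $w$, where $w=2t$ if $r=1$, and $w=t$ if $r\ge2$. Suppose that the conclusion fails.

Choose ${\bm x}_1\in{\bm y}+B$ and ${\bm x}_2,\ldots,{\bm x}_m\in B$ in turn, each time minimizing the number $N_h$ of common zeros of ${\bm x}_1,\ldots,{\bm x}_h$. Put $N_0=N$. Then $N_h\ge N_m\ge r$ for all $h$. Apply Lemma~\ref{step} to the restriction of $B$ to the common zeros of ${\bm x}_1,\ldots,{\bm x}_{h-1}$, using the zero coset when $h\ge2$. We get
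\begin{equation}\label{recursion}
N_{h-1}-1\ge q\left(N_h-1+\frac w2\right)\qquad(1\le h\le m).
\end{equation}
Hence $N-1\ge q^m(r-1)+\frac w2(q+q^2+\cdots+q^m)$, and in particular $N>t$. The positive number $\nu=(q-1)(N-t+1)/q^{m+1}$ therefore satisfies
\begin{equation}\label{lower}
\nu\ge\left(1-\frac1q\right)(r-1)+\frac w2-\frac{w/2+t-2}{q^m}.
\end{equation}

On the other hand, Lemma~\ref{packing} and $K+1\le(m+1)t$ give $\nu^t\le\frac r2\,t!$. We have $(r/2)^{1/t}\le1+\frac{r-2}{2t}$ and $\frac{3t+4}{14t}\le\frac5{14}$, so Lemma~\ref{factorial} yields
\begin{equation}\label{upper}
\nu<\frac{3t+4}7+\frac5{14}\max\{r-2,0\}.
\end{equation}
We contradict \eqref{upper} in each of three cases.

If $r=1$, then $w=2t$ and $q^m\ge4$. By \eqref{lower}, $\nu\ge\frac{t+1}2\ge\frac{3t+4}7$.

If $r\ge2$ and $q\ge3$, then $w=t$ and $q^m\ge27$. By \eqref{lower},
\[\nu\ge\frac49t+\frac23+\frac23(r-2)>\frac37t+\frac47+\frac5{14}(r-2).\]

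Finally let $r\ge2$ and $q=2$. By \eqref{finish} and $N_m\ge r$, the set of common zeros of ${\bm x}_1,\ldots,{\bm x}_{m-1}$ has nullity at least $r$. So $N_{m-1}\ge(r+1)t+1$. By \eqref{recursion} we have $N_{h-1}\ge2N_h$, whence $N\ge2^{m-1}\bigl((r+1)t+1\bigr)$. Since $2^{m+1}\ge16$ and $t\ge2$,
\[\nu\ge\frac{(r+1)t+1}4-\frac t{16}\ge\frac{11t+4}{16}+\frac{r-2}2>\frac{3t+4}7+\frac5{14}(r-2).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Write
\[d=d_r^\perp,\qquad\sigma=s_r^\perp-r+1=k+1-d,\qquad j=d-1-(r+1)t\ge0 .\]
Then $k-j=\sigma+(r+1)t$. So the number $m=r+1+\lfloor\sigma/t\rfloor$ equals $\lfloor(k-j)/t\rfloor$, and $m\le k/t$. It remains to show that $\gamma_i\le m$.

If $t=1$ or $\sigma\le0$, then $m\ge r+1+\sigma=s_r^\perp+2$, and Theorem~\ref{old} applies. Otherwise $t\ge2$, $m\ge r+1$ and $j<k$. Choose an independent set $J$ of $j$ coordinates, and a codeword ${\bm y}$ with all entries on $J$ equal to $1$. The shortened code $B=C/J$ has dimension $k-j<(m+1)t$. Its $r$-th dual weight is at least $d-j>(r+1)t$.

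Apply Proposition~\ref{coset} to $B$ and the restriction of ${\bm y}$ to $E\setminus J$. The resulting $m$ words extend to codewords of $C$, the first of which has no zero in $J$. These codewords have fewer than $r$ common zeros.
\end{proof}

In part (a) the divisor $t$ must be an integer. For part (b) we replace it by a fraction $v/u$, by packing matrices with $u$ rows and $v$ non-zero columns. The argument is modelled on the balanced rooted trees of Bukh and Conlon~\cite{BC}. The role of the balanced tree is played by a uniformly dense matroid, which we construct for completeness.

\begin{lemma}\label{dense}
For all integers $1\le u\le v$ there is a $u\times v$ matrix $A$ over $\Fq$ in which every set $S$ of columns has rank at least $u|S|/v$.
\end{lemma}

\begin{proof}
We use induction on $v$. If $v=u$, take $A=I_u$.

If $v\ge2u$, take $A=[I_u\,|\,A']$, where $A'$ is a matrix for the pair $(u,v-u)$. A set with $a$ columns from $I_u$ and $b$ columns from $A'$ has rank at least
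\[\max\left\{a,\frac{ub}{v-u}\right\}\ge\frac uv\,a+\frac{v-u}v\cdot\frac{ub}{v-u}=\frac{u(a+b)}v .\]

If $u<v<2u$, the preceding case gives a matrix $A'$ for the pair $(v-u,v)$, and $A'$ has rank $v-u$. Let $A$ generate the dual of its row space. Writing $\overline S$ for the complement of $S$, we get
\[\rho_A(S)=|S|-(v-u)+\rho_{A'}(\overline S)\ge|S|-(v-u)+\frac{(v-u)(v-|S|)}v=\frac{u|S|}v .\qedhere\]
\end{proof}

\begin{proposition}\label{length}
Let $C$, $i$ and $r$ be as in Theorem~\ref{main}, and put $d=d_r^\perp$. If $1\le u\le v$ are integers with $v(r+2u-1)<ud$, then
\[n\le(d-1)\,q^{ku/v}\qquad\text{and}\qquad\gamma_i\le\left\lceil\frac{ku}v\right\rceil+1 .\]
\end{proposition}

\begin{proof}
The hypothesis says that $2v+(r-1)v/u<d$, so $v<d\le n$. Take $A$ as in Lemma~\ref{dense}. For a $v$-element set $S\subseteq E$, let $M_S$ be the $u\times n$ matrix with the columns of $A$, in order, in the positions of $S$, and with zeros elsewhere. Sort the sets $S$ into at most $q^{ku}$ classes according to the value of $GM_S^{T}$.

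Let $S_0,\ldots,S_p$ be one class, and put $X_h=S_0\cup\cdots\cup S_h$. For $h\ge1$, the rows of $M_{S_h}-M_{S_0}$ are words of $C^\perp$ supported in $X_h$. On $X_h\setminus X_{h-1}$, which lies in $S_h\setminus S_0$, this matrix agrees with $M_{S_h}$. So its rank there is at least $\frac uv|X_h\setminus X_{h-1}|$. Words supported in $X_{h-1}$ vanish on that set, and therefore
\[\eta(X_h)\ge\eta(X_{h-1})+\frac uv\bigl(|X_h|-|X_{h-1}|\bigr).\]
Summing gives $|X_h|\le v+\frac vu\,\eta(X_h)$ for all $h$.

We claim that $|X_h|<d$ for all $h$. This holds for $h=0$. If $|X_{h-1}|<d$, then $\eta(X_{h-1})\le r-1$, and
\[|X_h|\le|X_{h-1}|+v\le2v+\frac vu(r-1)<d .\]
Thus each class has at most $\binom{d-1}v$ members. It follows that
\[\left(\frac n{d-1}\right)^v\le\binom nv\Big/\binom{d-1}v\le q^{ku},\]
which is the first assertion.

Let $m=\lceil ku/v\rceil$. As $C$ is non-degenerate, $m$ independent uniformly random codewords have on average $nq^{-m}\le d-1$ common zeros. For some choice, the set of common zeros thus has nullity less than $r$. By \eqref{finish}, one further codeword leaves fewer than $r$ common zeros.
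\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Put $d=d_r^\perp$. Since $\gamma_i\le k$, we may assume that $d>(\sqrt r+2)^2$.

If $k\le d$, then Theorem~\ref{old} and $d>r+2$ give
\[\gamma_i\le r+2-(d-k)\le(r+2)\frac kd .\]

If $r\le16$, let $t=\lfloor(d-1)/(r+1)\rfloor\ge1$. Then $d\le(r+1)(t+1)\le2(r+1)t$. Part (a) and $r\le4\sqrt r$ give
\[\gamma_i\le\frac kt\le2(r+1)\frac kd\le(\sqrt r+2)^2\frac kd .\]

Finally, let $k>d$ and $r>16$. Put $a=\lceil\sqrt r\,\rceil$, $u=a+1$ and $R=r+2u-1$. Then $R<r+2\sqrt r+3<d$. Let $v$ be the largest integer smaller than $ud/R$. We have $v\ge u$ and $v\ge ud/R-1\ge ad/R$, so
\[\frac{ud}v\le R\left(1+\frac1a\right)=r+3+2a+\frac{r+1}a\le r+3\sqrt r+6 .\]
By Proposition~\ref{length}, and since $k>d$ and $\sqrt r>4$,
\[\gamma_i\le\frac{ku}v+2\le(r+3\sqrt r+8)\frac kd\le(\sqrt r+2)^2\frac kd .\qedhere\]
\end{proof}

\section{An analysis of how sharp the bounds are}

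We begin with codes for which Theorem~\ref{main}(a) holds with equality.

\begin{example}
Take $i=n$, and let $C^\perp$ be one of the perfect codes in the table. The column headed ``new'' is the first bound of Corollary~\ref{kung}.

\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
$C^\perp$ & $k$ & $d^\perp$ & $s_1^\perp+2$ & new & $\gamma_n$\\ \hline
Hamming code, $k\ge2$ & $k$ & $3$ & $k$ & $k$ & $k$\\ \hline
binary repetition code, $n=2t+1$ & $2t$ & $2t+1$ & $2$ & $2$ & $2$\\ \hline
ternary Golay code, $n=11$ & $5$ & $5$ & $3$ & $2$ & $2$\\ \hline
binary Golay code, $n=23$ & $11$ & $7$ & $7$ & $3$ & $3$\\ \hline
\end{tabular}
\end{center}

Only the lower bounds on $\gamma_n$ need an explanation. In the first row every projective point occurs as a column, so any $k-1$ codewords have a common zero. In the second row all weights are even and $n$ is odd. In the last two rows the non-zero weights of $C$ are $6,9$ and $8,12,16$, respectively (see~\cite{MS}), so no word has weight $n$. Moreover, the support size of a two-dimensional binary code is half the sum of its three non-zero weights. In the last row this is even, and so it cannot be $23$.
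\end{example}

To test the bounds for general $r$ we use random codes. The estimate of $d_r^\perp$ below is the standard first moment argument for evasive sets (compare~\cite{ST}).

\begin{proposition}\label{random}
Let $1\le r<d<k$ be integers such that $\alpha=r(k-d)/d$ is at least $16$. Over every field $\Fq$ there is a non-degenerate $[n,k]$ code with $n\ge k+r$, $d_r^\perp>d$ and
\[\gamma_{n+1-r}>\alpha-2\log_2(\alpha+1)-6 .\]
\end{proposition}

\begin{proof}
Let $m=\lfloor\alpha-2\log_2(\alpha+1)-6\rfloor$, so that $m\ge1$, and let $n=2kmq^{m+1}$. We have $k/d\le\alpha+1$ and $q^{\alpha-m-1}\ge32(\alpha+1)^2$. Therefore
\[8k\le n\le dq^\alpha/16 .\]
Choose a $k\times n$ matrix $G$ over $\Fq$ uniformly at random. We show that each of the following four events has probability less than $1/4$.

\emph{The rank of $G$ is less than $k$.} This has probability at most $q^{k-n}$.

\emph{Some column is zero.} As $\alpha\le k-d$, this has probability at most $nq^{-k}\le dq^{-d}/16$.

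\emph{Some $d$ columns have nullity at least $r$.} In that case $r$ of them lie in the span of the other $d-r$. So the probability is at most
\[\binom nd\binom dr q^{-r(k-d)}\le\left(\frac{2en}{dq^\alpha}\right)^d\le\left(\frac e8\right)^2 .\]

\emph{Some $m$ words of the row space have fewer than $r$ common zeros.} Fix ${\bm a}_1,\ldots,{\bm a}_m\in\Fq^k$. The number $Z$ of common zeros of ${\bm a}_1G,\ldots,{\bm a}_mG$ is binomial, with $n$ trials and success probability at least $q^{-m}$. Hence
\[\Pr(Z<r)\le2^r\,\Ex\,2^{-Z}\le2^r\left(1-\frac1{2q^m}\right)^n\le2^re^{-kmq}.\]
There are $q^{km}$ choices of ${\bm a}_1,\ldots,{\bm a}_m$, and $km\ge\max\{r,3\}$. So the probability is at most $(2qe^{-q})^{km}\le(4e^{-2})^3$.

Some $G$ avoids all four events. It generates a non-degenerate $[n,k]$ code with $d_r^\perp>d$ and $\gamma_{n+1-r}\ge m+1$.
\end{proof}

\begin{definition}
For $k,r,d$ as in Proposition~\ref{random}, let $\Gamma_q(k,r,d)$ be the largest value of $\gamma_{n+1-r}$, taken over all $n\ge k+r$ and all non-degenerate $[n,k]$ codes over $\Fq$ with $d_r^\perp>d$.
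\end{definition}

\begin{corollary}\label{asymptotic}
The following estimates hold uniformly in $q$.
\begin{enumerate}
\item[\rm(i)] If $r\to\infty$ and $k/d\to\infty$, with $d>r$ otherwise arbitrary, then
\[\Gamma_q(k,r,d)=(1+o(1))\,\frac{rk}d .\]
\item[\rm(ii)] If $r$ and $t$ are fixed positive integers and $k\to\infty$, then
\[\left(\frac r{r+1}-o(1)\right)\frac kt\le\Gamma_q\bigl(k,r,(r+1)t\bigr)\le\frac kt .\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from parts (b) and (a) of Theorem~\ref{main}, respectively. In both cases $\alpha\to\infty$ and $\alpha=(1-o(1))rk/d$, where $d=(r+1)t$ in (ii). So Proposition~\ref{random} gives the lower bounds.
\end{proof}

\begin{example}
Let $k=10000$, $r=9$ and $d=100$, so that $\alpha=891$. Theorem~\ref{old} gives $\Gamma_q(k,r,d)\le9910$. Proposition~\ref{random} and Theorem~\ref{main}(a) with $t=10$ give
\[866\le\Gamma_q(k,r,d)\le1000\]
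for every $q$.
\end{example}

Corollary~\ref{asymptotic} concerns codes whose defect $s_r^\perp$ is close to $k$. At the other extreme, where the defect is much smaller than $k$, repeated use of Corollary~\ref{kung} can do better than both Theorem~\ref{old} and Theorem~\ref{main}.

\begin{proposition}\label{small}
Let $C$, $i$ and $r$ be as in Theorem~\ref{main}, and suppose that $2k>3s_r^\perp+1$. Then
\[\gamma_i\le3+\frac{2r}{\ln\bigl(2k/(3s_r^\perp+1)\bigr)} .\]
In particular, $\gamma_i\le3$ if $2k>e^{2r}(3s_r^\perp+1)$.
\end{proposition}

\begin{proof}
Put $g=\gamma_i-1$. We may assume that $g\ge3$. We construct sets $\emptyset=Y_0\subset Y_1\subset\cdots\subset Y_r$ with $\eta(Y_j)=j$, such that the numbers $k_j=k-\rho(Y_j)$ satisfy
\begin{equation}\label{decay}
2k_{j+1}+g\ge\left(1-\frac2g\right)(2k_j+g).
\end{equation}
Suppose that $Y_j$ is given, with $j<r$. The code $B=C/Y_j$ has dimension $k_j$, and its dual has dimension $n-k-j>0$. Let $t=\lfloor k_j/g\rfloor+1$.

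Suppose that $B$ has dual distance greater than $2t$. By Corollary~\ref{kung}, at most $k_j/t<g$ of its words cover $E\setminus Y_j$. Adding one codeword given by \eqref{finish}, we obtain at most $g$ codewords of $C$ with at most $j<r$ common zeros. This contradicts $\gamma_i=g+1$.

So $B$ has a minimal dependent set $X$ of at most $2t$ columns. Put $Y_{j+1}=Y_j\cup X$. Then $\eta(Y_{j+1})=j+1$ and
\[k_{j+1}\ge k_j-(2t-1)\ge k_j-\frac{2k_j}g-1,\]
which is \eqref{decay}.

Now $d_r^\perp\le|Y_r|=k-k_r+r$, so $k_r\le s_r^\perp$. Also $g\le s_r^\perp+1$ by Theorem~\ref{old}. Therefore
\[3s_r^\perp+1\ge2k_r+g\ge2k\left(1-\frac2g\right)^r\ge2k\,e^{-2r/(g-2)} .\]
Taking logarithms, and using $g-2=\gamma_i-3$, gives the result.
\end{proof}

\begin{remark}
We leave two questions open. For fixed $r$ and $t\ge2$, we do not close the factor $(r+1)/r$ in Corollary~\ref{asymptotic}(ii). Nor do we determine in general the order of magnitude of the largest possible $\gamma_i$ when $r$ and $s_r^\perp$ are both large but small compared with $k$.
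\end{remark}

\end{document}
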